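\documentclass[12pt,a4paper]{article}
\usepackage{a4wide,amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Rm}{\mathcal{R}}

\begin{document}

\title{Sharp De-Poissonization for Wavelet Coefficients on the Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the cost of de-Poissonization for spherical needlet coefficients at a single scale $j$. Consider $n$ independent points, with a density bounded above and away from zero, and a family of needlets spanning a space of dimension $d$. When the effective sample size $nB^{-2j}$ exceeds a constant, the total variation distance between the coefficients and their Poissonized version has exact order $\theta=\beta^2+d/(2n)$. Here $\beta$ measures the means of the needlets and vanishes for uniform points. If $nB^{-2j}\to\infty$, $\theta\to0$ and $n\theta\to\infty$, the distance is asymptotic to $\theta/\sqrt{2\pi e}$. For uniform points, the complete array at a large scale $j$ can be de-Poissonized in total variation if and only if $B^{2j}=o(n)$. When the effective sample size exceeds a multiple of $\log(3d)$, the bound $d/n^{1/4}$ of Durastanti, Marinucci and Peccati for Lipschitz functions improves to $d/n$, and this is optimal for well separated needlets.
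\end{abstract}

\section{Introduction}

This paper compares the wavelet coefficients of $n$ independent points on the sphere with those of a Poisson field having $n$ points on average. We obtain matching upper and lower bounds, and the asymptotic constant, while allowing the number of coefficients to be a small multiple of $n$. The proofs combine a weighted sampling inequality for spherical polynomials with integration by parts in the positions of the points.

\subsection{Motivation and overview}

Durastanti, Marinucci and Peccati \cite{DMP} proved normal approximations for a growing number of needlet coefficients of a spherical Poisson field; see \cite{BDMP,BDMT,CD} for later developments. To transfer their results to samples of fixed size, they showed in \cite[Lemma 1.1]{DMP} that, for $d$ coefficients of uniform points, the two models are at Wasserstein distance $O(d/n^{1/4})$. Non-centered coefficients were left for later work \cite[Remark 1.2(ii)]{DMP}.

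There are about $B^{2j}$ needlets at scale $j$, where $B>1$ is the bandwidth parameter. For a complete scale, the lemma therefore requires $B^{8j}=o(n)$. The coupling in its proof actually yields $O(\sqrt d/n^{1/4})$. Alternatively, one can compare both models with a Gaussian vector by the bound of Bonis \cite{Bonis}, which gives $O((dB^{2j}/n)^{1/2})$. Each of these routes requires $B^{4j}=o(n)$. Neither controls total variation or says how much the two models really differ.

The question is an instance of the approximation of a convolution power by its accompanying compound Poisson law. The prototype of a sharp answer is due to Prokhorov \cite{Prok}: the total variation distance between $\mathrm{Bin}(n,p)$ and $\mathrm{Poisson}(np)$ is asymptotic to $p/\sqrt{2\pi e}$ as $p\to0$ and $np\to\infty$. Multivariate results are available for summands that are usually zero \cite{Roos}, for symmetric lattice summands \cite{CJ}, and for probabilities of convex polyhedra \cite{GZ}. They do not settle our problem, since a vector of needlets evaluated at a random point is almost surely non-zero and lies on a surface of dimension at most two.

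\subsection{Main contributions}

Let $dx$ be the uniform probability on $\Sp$. Let $X_1,X_2,\dots$ be independent with law $\nu(dx)=f(x)dx$, where $0<\zeta_1\le f\le\zeta_2$. No smoothness of $f$ is assumed. Let $N$ be an independent Poisson variable of mean $n$.

Fix $j\ge1$ and a non-empty family $\{\psi_{jk}:k\in\mathcal K\}$ of non-zero needlets. With $b_{jk}=\E\psi_{jk}(X_1)$ and $\sigma_{jk}^2=\E\psi_{jk}(X_1)^2$, we compare
\[
Y=\Big(\frac{\sum_{i\le N}\psi_{jk}(X_i)-nb_{jk}}{\sqrt n\,\sigma_{jk}}\Big)_{k\in\mathcal K},\qquad
Y'=\Big(\frac{\sum_{i\le n}\psi_{jk}(X_i)-nb_{jk}}{\sqrt n\,\sigma_{jk}}\Big)_{k\in\mathcal K}.
\]
Let $V$ be the span of the family, and put
\[
d=\dim V,\qquad \beta=\sup_{0\neq u\in V}\frac{\int u\,d\nu}{\|u\|_{L^2(\nu)}},\qquad
\theta=\beta^2+\frac d{2n},\qquad m=nB^{-2j}.
\]
Thus $d$ is at most the number of coefficients, $\beta=0$ for uniform points, and $m$ is the effective sample size of \cite{DMP}. We write $\approx$ for equality up to constant factors. Our results are the following.

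\begin{enumerate}
\item[(i)] If $m$ exceeds a constant, then $d_{TV}(Y,Y')\approx\theta$. If $m\to\infty$, $\theta\to0$ and $n\theta\to\infty$, then
\[
d_{TV}(Y,Y')\sim\frac1{\sqrt{2\pi e}}\Big(\beta^2+\frac d{2n}\Big).
\]
This is Theorem \ref{t:tv}, which also gives the constant when $n\theta$ is bounded.
\item[(ii)] If $m$ exceeds a multiple of $\log(3d)$, the Wasserstein distance is $O(\theta)$. This order is attained, even by smooth test functions, when the needlets are well separated (Theorem \ref{t:w}). In this range, the factor $n^{1/4}$ in \cite[Lemma 1.1]{DMP} can be replaced by $n$, and by nothing of larger order.
\item[(iii)] For uniform points and a complete scale with $j$ large, $d_{TV}(Y,Y')\approx\min\{1,B^{2j}/n\}$ for every $n\ge1$ (Corollary \ref{c:full}). The whole array can thus be de-Poissonized exactly when $B^{2j}=o(n)$. This is the condition under which \cite{DMP} obtains a central limit theorem for one coefficient.
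\end{enumerate}

\subsection{About the proofs}

Here is a heuristic explanation of $\theta$. In suitable coordinates, the uncentered coefficients of a Poisson field of intensity $\tau n\nu$ have mean $\tau a$ and covariance $\tau I_d$, with $|a|^2=n\beta^2$. If they were Gaussian, their Fisher information about $\tau$ at $\tau=1$ would be $n\theta$. The whole field carries information $n$. So $\theta$ is the fraction of the information on the intensity that is retained, just as $p$ is in Prokhorov's theorem.

We justify the resulting formula without any normal approximation of the vector $Y$. The main obstacle is that, for bounded $m$, the sample leaves holes much wider than $B^{-j}$. Because of such holes, the usual sampling inequalities for random points need logarithmic oversampling (see \cite{FHJU}). We absorb the holes into a random weight with bounded moments.

Several ingredients are borrowed. The local step of the sampling inequality is a form of Yomdin's discrete Remez inequality \cite{Yomdin}, used in the spirit of Kovrijkine \cite{Kov}. Bounding Fisher information by the divergence of a vector field is standard in Malliavin calculus; compare \cite{BBN}. So is the extraction of smooth noise from the summands \cite{BC}. The reduction to differences of convolution powers is classical in the theory of accompanying laws.

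\subsection{Plan}

Section \ref{s:back} collects background and notation. Section \ref{s:smooth} shows that the coefficients of $CB^{2j}$ random points already have a smooth law, outside a rare event. Section \ref{s:diff} bounds the effect of one additional point. Section \ref{s:main} contains the main theorems.

\section{Needlet coefficients and Fisher information}\label{s:back}

Unless stated otherwise, $c,C,C_0,\dots$ are positive constants depending only on $B,\zeta_1,\zeta_2$. The constants $A_1,A_2,\dots$ are absolute. Tensors carry the Hilbert--Schmidt norm.

The distances $d_{TV}$, $d_W$ and $d_2$ are suprema of $|\E g(Y)-\E g(Y')|$. They are taken, respectively, over $0\le g\le1$, over $1$-Lipschitz $g$, and over $1$-Lipschitz $g\in C^2$ whose Hessian has operator norm at most $1$.

\subsection{Background: needlets}

Needlets \cite{NPW1,NPW2} are the functions
\[
\psi_{jk}(x)=\sqrt{\lambda_{jk}}\sum_\ell b(\ell/B^j)(2\ell+1)P_\ell(\langle x,\xi_{jk}\rangle).
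\]
Here $P_\ell$ is the Legendre polynomial, and $b$ is smooth, supported in $[1/B,B]$, with $\sum_{j\ge0}b^2(u/B^j)=1$ for $u\ge1$. The points $\xi_{jk}$ and weights $\lambda_{jk}\approx B^{-2j}$ form a cubature formula exact up to degree $2B^{j+1}$. Needlets form a tight frame of the mean-zero functions, and the non-zero ones have $L^2$ norms bounded away from zero.

Put $L=\lceil B^{j+1}\rceil$. Let $\V\supset V$ be the span of the spherical harmonics with degree in $[B^{j-1},B^{j+1}]$, with the inner product of $L^2(dx)$. Define $H(x)\in\V$ by $\langle H(x),u\rangle=u(x)$ for $u\in\V$, and set
\[
\rho(x,y)=1+L\,\mathrm{dist}(x,y).
\]
We have $\rho(x,z)\le\rho(x,y)\rho(y,z)$ and $\int\rho(x,y)^{-3}dy\le CL^{-2}$. The sum of $\rho(x,\cdot)^{-3}$ over a $c/L$-separated set is bounded.

The localization theorem of \cite{NPW1,NPW2} states that, for $\phi$ smooth and compactly supported in $(0,\infty)$,
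\[
\Big|\sum_\ell\phi(\ell/L)(2\ell+1)P_\ell(\langle x,y\rangle)\Big|\le C_\phi L^2\rho(x,y)^{-8},
\]
where $C_\phi$ depends only on the support and on bounds for finitely many derivatives. Take $\phi(u)=\phi_0(u)/(u(u+1/L))$, with a fixed cutoff $\phi_0$ equal to $1$ on $[1/(2B^2),1]$. For the spherical Laplacian $\Delta$ this gives
\begin{equation}\label{e:loc}
|\Delta^{-1}u(x)|\le C\int\rho(x,y)^{-8}|u(y)|\,dy,\qquad u\in\V.
\end{equation}

\subsection{The coefficients as sums of isotropic vectors}

Choose an $L^2(\nu)$-orthonormal basis $e_1,\dots,e_d$ of $V$, and put $h(x)=n^{-1/2}(e_i(x))_{i\le d}$. We write $E_h$ for the average of a function of $h=h(x)$ under $\nu$. Define
\[
S_k=\sum_{i\le k}h(X_i),\quad S=S_N,\quad a=nE_hh,\quad s=n\theta=|a|^2+\frac d2,\quad \varepsilon=\frac{L+1}{\sqrt{\zeta_1n}}.
\]
Then $s\ge1/2$ and $n^{-1/2}\le\varepsilon\approx m^{-1/2}$. Since $\|H(x)\|\le L+1$,
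\begin{equation}\label{e:iso}
nE_h[h\otimes h]=I_d,\qquad |h|\le\varepsilon,\qquad d/n\le\varepsilon^2.
\end{equation}
There is an injective matrix $\Psi$ such that
\begin{equation}\label{e:Psi}
Y=\Psi(S-a),\qquad Y'=\Psi(S_n-a),\qquad \Psi\Psi^T=\mathrm{Cov}(Y).
\end{equation}
In particular, $d_{TV}(Y,Y')=d_{TV}(S,S_n)$.

\subsection{Fisher information}

All probability measures below have finite moments of every order. Test functions are smooth, with all derivatives of polynomial growth. We identify a probability $Q$ on a Euclidean space with the operator $Qg(y)=\int g(y+z)Q(dz)$. We write $P$ for the law of $h(X_1)$.

\begin{definition}
The probability $Q$ has \textbf{information at most $J$} if $|\int\partial_wg\,dQ|^2\le J|w|^2\int g^2dQ$ for every vector $w$ and every test function $g$. Equivalently, $|\nabla Qg|^2\le J\,Q(g^2)$.
\end{definition}

\begin{remark}\label{r:info}\rm
For a smooth positive density $\varphi$, the condition reads $\int(\partial_w\varphi)^2/\varphi\le J|w|^2$. By Cauchy--Schwarz, it is preserved under mixtures and under convolution with any probability. A linear map with a right inverse of norm $\lambda$ turns $J$ into $\lambda^2J$.

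The convolution of $r$ laws with information at most $J$ has information at most $J/r$ (Stam's inequality). Indeed, each factor represents $\partial_w$ by a centered weight of variance at most $J|w|^2$, and one can average these $r$ independent weights.
\end{remark}

\section{Smoothing by random points}\label{s:smooth}

\subsection{A sampling inequality with holes}

We first prove the case of the discrete Remez inequality \cite{Yomdin} that we need.

\begin{lemma}\label{l:remez}
There is $A_1\ge1$ with the following property. Let $F$ be a polynomial in two variables of degree less than $p$. Divide $[-1,1]^2$ into $M^2$ equal square cells, with $M\ge A_1p$. If $\{|F|\le\lambda\}$ meets at least $M^2/20$ cells, then $|F(0)|\le A_1^p\lambda$.
\end{lemma}

\begin{proof}
After an arbitrarily small increase of $\lambda$, the polynomial $F^2-\lambda^2$ vanishes identically on no grid line. Its zero set has at most $2p$ points on each grid line and, by the Milnor--Thom bound, $O(p^2)$ components. It therefore meets $O(pM+p^2)$ cells, which is at most $M^2/40$ for large $A_1$.

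Hence $|F|\le\lambda$ throughout at least $M^2/40$ cells, and at least $M/80$ rows contain at least $M/80$ such cells each. Among $M/80$ cell centers in a row, we can choose $p$ at mutual distances at least $1/(80p)$. Lagrange interpolation on $[-1,1]$ at such nodes has norm at most $(320p)^{p-1}/(p-1)!\le(320e)^p$. Interpolate along each of these rows, and then along the vertical axis.
\end{proof}

Let $X_1^0,\dots,X_{k_0}^0$ be independent uniform points, and let $I$ index a maximal $\delta/L$-separated subset of them, chosen greedily. Fix an axis. For $t_i\in[-1,1]$, let $X_i^t$ be the image of $X_i^0$ under the rotation by the angle $\delta t_i/L$ about this axis.

\begin{proposition}\label{p:samp}
There are absolute constants $\delta>0$ and $k_0/L^2$, an event $\mathcal G$ with $\PP(\mathcal G^c)\le e^{-L^2}/48$, and a random function $W\ge1$ on $\Sp$, defined on $\mathcal G$, with the following properties. Both $\mathcal G$ and $W$ depend only on the points $X_i^0$. On $\mathcal G$, for all $t\in[-1,1]^I$, $u\in\V$ and $y,y'\in\Sp$,
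\begin{equation}\label{e:samp}
u(y)^2+L^{-2}|\nabla u(y)|^2\le CW(y)\sum_{i\in I}\rho(y,X_i^0)^{-14}u(X_i^t)^2,
\end{equation}
and $W(y)\le\rho(y,y')^2W(y')$. Moreover,
\begin{equation}\label{e:Wmom}
\sup_y\E[W(y)^2\mid\mathcal G]\le C,\qquad
\PP\Big(\mathcal G\cap\Big\{\int W^4dy\le C\Big\}\Big)\ge1-CL^{-2}.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: local radii.} Let $\Lambda=5L$, and let $\mathcal Z$ be a maximal $1/(2\Lambda)$-separated subset of $\Sp$. For $z\in\mathcal Z$, let $\pi_z$ be a longitude--latitude parametrization with $\pi_z(0,0)=z$. It is uniformly bi-Lipschitz on $[-1,1]^2$. Fix integers $A_2\ge16eA_1$ and $A_3\ge\max(A_1A_2,80)$.

For an integer $1\le r\le\Lambda$, divide the patch $\pi_z([-r/\Lambda,r/\Lambda]^2)$ into $M^2$ coordinate cells, where $M=A_3r$. Let $r(z)$ be the least $r$ such that at least half of the cells contain a point $X_i^0$, and set $r(z)=\infty$ if there is none. A union bound over sets of cells gives
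\begin{equation}\label{e:tail}
\PP(r(z)>r)\le2^{A_3^2r^2}e^{-ck_0r^2/L^2}\le e^{-Kr^2},\qquad1\le r\le\Lambda.
\end{equation}
Here $K\ge4$ can be made as large as we wish by the choice of $k_0/L^2$. For a large absolute $K$, the event $\mathcal G=\{\max_zr(z)<\infty\}$ has the required probability.

\emph{Step 2: a bound for the supremum.} Let $\tilde u$ be a spherical polynomial of degree at most $\Lambda$ with $\|\tilde u\|_\infty=1$. By Bernstein's inequality, $|\tilde u(z)|\ge1/2$ for some $z\in\mathcal Z$. Put $r=r(z)$ and $p=A_2r$.

The function $\tilde u\circ\pi_z$ is a trigonometric polynomial of degree at most $\Lambda$ in each variable. Thus the partial derivatives of order $p$ of $\tilde u(\pi_z(r\,\cdot/\Lambda))$ are bounded by $r^p$. Its Taylor polynomial of degree $p-1$ at $0$ approximates it on $[-1,1]^2$ within $(2r)^p/p!\le(8A_1)^{-p}$.

Every point $X_l^0$ is within $2\delta/L$ of some $X_i^t$ with $i\in I$. Hence, for small $\delta$, each occupied cell not on the rim of the patch contains such an $X_i^t$ or is adjacent to a cell that does. These points therefore meet at least $(M^2/2-4M)/9\ge M^2/20$ cells. Lemma \ref{l:remez} gives
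\begin{equation}\label{e:sup}
\|\tilde u\|_\infty\le4A_1^{A_2r(z)}\max\{|\tilde u(X_i^t)|:i\in I,\ \rho(z,X_i^t)\le2r(z)\}.
\end{equation}

\emph{Step 3: localization.} Apply (\ref{e:sup}), which is homogeneous, to $\tilde u=u\kappa_y$, where
\[
\kappa_y(x)=\Big(\frac{\sin(L\vartheta/2)}{L\sin(\vartheta/2)}\Big)^8,\qquad\vartheta=\mathrm{dist}(x,y).
\]
This is a polynomial of degree at most $4L$, with $\kappa_y(y)=1$, $\nabla\kappa_y(y)=0$ and $\kappa_y\le C\rho(y,\cdot)^{-8}$. By Bernstein's inequality, the left side of (\ref{e:samp}) is at most $26\|\tilde u\|_\infty^2$. The points in (\ref{e:sup}) satisfy $\rho(y,z)\le2r(z)\rho(y,X_i^t)$. So (\ref{e:samp}) holds with
\[
W(y)=\max_{z\in\mathcal Z}e^{A_4r(z)}\rho(y,z)^{-2}
\]
for large $A_4$. This function also satisfies $W\ge1$ and $W(y)\le\rho(y,y')^2W(y')$.

\emph{Step 4: moments.} Bounding the maximum defining $W^2$ by a sum, we obtain the first part of (\ref{e:Wmom}) from (\ref{e:tail}). In the same way, $\int W^4\le CL^{-2}\sum_ze^{4A_4r(z)}$.

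Let $r_*=\lceil\sqrt{\log L}\rceil$. By (\ref{e:tail}), all $r(z)$ are at most $r_*$ except with probability $CL^{-2}$. The variable $\sum_z\exp(4A_4\min(r(z),r_*))$ has mean $O(L^2)$. Moving one point changes it by at most $Cr_*^2e^{4A_4r_*}\le CL^{1/2}$. By the bounded differences inequality, it exceeds its mean by $L^2$ with probability at most $e^{-cL}$. This proves the second part.
\end{proof}

\subsection{Moving the points}

We work on $\mathcal G$. Let $\omega$ be a positive function with $\omega(y)\le\rho(y,y')^8\omega(y')$. Write $\omega_i=\omega(X_i^0)$, $W_i=W(X_i^0)$, $\partial_i=\partial/\partial t_i$ and
\[
\Gamma(u)=\sum_{i\in I}u(X_i^t)^2/\omega_i.
\]
By (\ref{e:samp}),
\begin{equation}\label{e:wsamp}
\frac{u(y)^2+L^{-2}|\nabla u(y)|^2}{W(y)\omega(y)}\le C\sum_{i\in I}\rho(y,X_i^0)^{-6}\frac{u(X_i^t)^2}{\omega_i},\qquad u\in\V.
\end{equation}
In particular, the form $\Gamma$ is positive definite on $\V$. We use the same letter for the associated operator.

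\begin{lemma}\label{l:field}
Let $w\in\V$ and $\mathcal E=\sup_{u\neq0}\langle w,u\rangle^2/\Gamma(u)$. There are a smooth vector field $v$ on $[-1,1]^I$ and non-negative functions $\gamma_i$ such that, at every $t$,
\[
\sum_iv_iH(X_i^t)=w,\qquad\sum_i\gamma_i\le C\mathcal E,\qquad\omega_iv_i^2\le\gamma_i,\qquad\sum_l\omega_l(\partial_iv_l)^2\le CW_i\gamma_i.
\]
\end{lemma}

\begin{proof}
Put $H_i=H(X_i^t)$, $H_i'=\partial_iH_i$, $u=\Gamma^{-1}w$ and $u_i'=\langle H_i',u\rangle$. Define
\[
v_i=\frac{\langle H_i,u\rangle}{\omega_i},\qquad\gamma_i=\omega_iv_i^2+\frac{(u_i')^2}{W_i\omega_i}.
\]
Then $\sum v_iH_i=w$ and $\sum\omega_iv_i^2=\Gamma(u)=\mathcal E$. Summing (\ref{e:wsamp}) over the points $y=X_i^t$ gives $\sum\gamma_i\le C\mathcal E$.

Differentiating $\Gamma u=w$, we find
\[
\sqrt{\omega_l}\,\partial_iv_l=(1_{\{l=i\}}-\Pi_{li})\frac{u_i'}{\sqrt{\omega_i}}-v_i\frac{\langle H_l,\Gamma^{-1}H_i'\rangle}{\sqrt{\omega_l}},\qquad
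\Pi_{li}=\frac{\langle H_l,\Gamma^{-1}H_i\rangle}{\sqrt{\omega_l\omega_i}}.
\]
The matrix $\Pi$ is an orthogonal projection. The sum of the squares over $l$ is thus at most $2(u_i')^2/\omega_i+2v_i^2\langle H_i',\Gamma^{-1}H_i'\rangle$. Finally, (\ref{e:wsamp}) gives
\[
\langle H_i',\Gamma^{-1}H_i'\rangle=\sup_{\bar u\neq0}\langle H_i',\bar u\rangle^2/\Gamma(\bar u)\le CW_i\omega_i,
\]
which yields the last claim.
\end{proof}

We use this lemma with two different weights. The first gives an information bound. The second shows that, with high probability, the sum can be shifted by $h(x)$ for at least half of all $x$.

\begin{proposition}\label{p:smooth}
There is $C_1$ such that the following hold for $k\ge C_1L^2$.
\begin{enumerate}
\item[\rm(a)] $P^k=(1-\eta)Q+\eta Q'$, where $\eta\le e^{-ck}$, $Q$ and $Q'$ are probabilities, and $Q$ has information at most $Cn/k$.
\item[\rm(b)] On an enlarged probability space there are events $\mathcal F_x$, with indicators jointly measurable in $x\in\Sp$ and the outcome, such that
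\[
\PP\big(\nu\{x:\mathcal F_x\text{ occurs}\}<1/2\big)\le CL^{-2},
\]
and $\E[1_{\mathcal F_x}\phi(S_k+\tau h(x))]\le C\,\E\phi(S_k)$ for all $x$, all $\tau\in[0,1]$ and all measurable $\phi\ge0$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: blocks.} Let $t_1,\dots,t_{k_0}$ be independent of each other and of the $X_i^0$, with density $q(t)\propto(1-t^2)^{10}$ on $[-1,1]$. The points $X_i^t$ are then independent and uniform. A \emph{block} consists of three independent such groups, rotated about the three coordinate axes. We mark the objects of the groups by $\alpha=1,2,3$. The block is \emph{regular} if all three events $\mathcal G_\alpha$ occur. Let $\Sigma\in\V$ be the sum of $H(X_i^t)$ over its $3k_0$ points.

The generators $\Omega_\alpha$ of the three rotations are skew-symmetric on $\V$, and $\sum_\alpha\Omega_\alpha^2=\Delta$. Given $w\in\V$, put $w_\alpha=-(L/\delta)\Omega_\alpha\Delta^{-1}w$, so that $\|w_\alpha\|\le C\|w\|$. In a regular block, apply Lemma \ref{l:field} to $w_\alpha$ in group $\alpha$, and let $v$ be the combined field. The unselected points are not moved. For $u\in\V$,
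\begin{equation}\label{e:move}
\sum_iv_i\,\partial_i\langle\Sigma,u\rangle=\frac\delta L\sum_\alpha\langle w_\alpha,\Omega_\alpha u\rangle=\langle w,u\rangle.
\end{equation}
Thus the flow of $v$ translates $\Sigma$ with constant velocity $w$.

\emph{Step 2: proof of (a).} Take $\omega=W_\alpha$ in group $\alpha$. Integrating (\ref{e:wsamp}) gives $\int u^2W_\alpha^{-2}\le CL^{-2}\Gamma(u)$. By Cauchy--Schwarz, $\mathcal E_\alpha\le CL^{-2}\int w_\alpha^2W_\alpha^2$.

Let $\E_t$ denote integration in $t$ alone. By (\ref{e:move}) and integration by parts,
\[
\E_t\,\partial_wg(\Sigma)=\E_t[g(\Sigma)\xi],\qquad\xi=-\sum_i\big(\partial_iv_i+v_i(\log q)'(t_i)\big).
\]
Further integrations by parts give the usual identity
\[
\E_t\xi^2=\E_t\sum_{i,l}\partial_iv_l\,\partial_lv_i+\E_t\sum_iv_i^2(-\log q)''(t_i).
\]
The first sum is at most $\sum_{i,l}(\omega_l/\omega_i)(\partial_iv_l)^2\le C\sum_i\gamma_i$. For the second, use $(-\log q)''\le C(1-t^2)^{-2}$ and Hardy's inequality
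\[
\int_{-1}^1\phi^2(1-t^2)^8dt\le C\int_{-1}^1(\phi^2+\phi'^2)(1-t^2)^{10}dt,
\]
which follows by integrating $\phi^2$ against the derivative of $t(1-t^2)^9$. The second term is then at most $C\E_t\sum_i(v_i^2+(\partial_iv_i)^2)\le C\E_t\sum_i\gamma_i$.

Averaging over the points $X_i^0$ and using (\ref{e:Wmom}), we see that the law of $\Sigma$ given regularity has information at most $CL^{-2}$.

Since $f\ge\zeta_1$, each of $X_1,\dots,X_k$ can be generated by a coin toss that makes it uniform with probability $\zeta_1$. Except with probability $e^{-ck}$, the uniform points fill $r=\lfloor\zeta_1k/(6k_0)\rfloor$ blocks. At least half of these are regular, except with probability $2^r(e^{-L^2}/16)^{r/2}\le e^{-ck}$. Condition on the tosses and on the set of regular blocks. Outside the two exceptional events, Remark \ref{r:info} shows that $\sum_{i\le k}H(X_i)$ has information at most $C/k$.

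Finally, the map $w\mapsto n^{-1/2}(\langle w,e_i\rangle)_{i\le d}$ sends $H(x)$ to $h(x)$ and has a right inverse of norm at most $\sqrt{\zeta_2n}$. This proves (a).

\emph{Step 3: proof of (b).} Fix $x$, and take $w=H(x)$ and $\omega=\rho(x,\cdot)^8$. By (\ref{e:loc}) and (\ref{e:wsamp}),
\[
|\langle w_\alpha,u\rangle|=\frac L\delta|\Delta^{-1}\Omega_\alpha u(x)|
\le CL^2\sqrt{W_\alpha(x)\Gamma(u)}\int\rho(x,y)^{-3}dy.
\]
Hence $\mathcal E_\alpha\le CW_\alpha(x)$. For $i\in I_\alpha$, Lemma \ref{l:field} now gives, throughout the cube,
\[
|v_i|+|\partial_iv_i|\le CW_\alpha(x)\rho(x,X_i^0)^{-3}.
\]
Define
\[
\Theta(x)=\sum_\alpha W_\alpha(x)\sum_{i\in I_\alpha}\frac{\rho(x,X_i^0)^{-3}}{1-|t_i|},
\]
with $\Theta=\infty$ for an irregular block. Let $R\ge1$ be an integer and $c_0$ a small constant. Start the flow $t(\tau)$ of $v$ at a point where $\Theta(x)\le c_0R$. Up to time $1/R$ we have
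\[
\sum_i\frac{|t_i(\tau)-t_i|}{1-|t_i|}\le\frac12.
\]
So the flow stays in the open cube, and $\prod q(t_i(\tau))\ge2^{-20}\prod q(t_i)$. The flow map is injective, and its Jacobian is at least $1/2$ by the bound on $\partial_iv_i$. By (\ref{e:move}) and a change of variables,
\begin{equation}\label{e:dom}
\E[1_{\{\Theta(x)\le c_0R\}}\phi(\Sigma+\tau H(x))]\le C\,\E\phi(\Sigma),\qquad0\le\tau\le1/R,\quad\phi\ge0.
\end{equation}

Next, the inequality $2yz\le y^2+z^2$ and Jensen's inequality give
\[
\int\Theta^2d\nu\le C\sum_\alpha\int W_\alpha^4\,dx+CL^{-2}\sum_{i\le3k_0}(1-|t_i|)^{-4}.
\]
The last sum has mean and variance $O(L^2)$. By Chebyshev's inequality and (\ref{e:Wmom}), there is $C_2$ such that $\int\Theta^2d\nu\le C_2$ with probability at least $1-CL^{-2}$.

Fix $R\ge2C_2/c_0^2$. Let $\mathcal F_x$ be the event that the uniform points fill $R$ blocks and that $\Theta(x)\le c_0R$ in each of the first $R$. Applying (\ref{e:dom}) to each of these blocks gives the stated domination. For large $C_1$, with probability at least $1-CL^{-2}$ the $R$ blocks exist and satisfy $\int\Theta^2d\nu\le C_2$. In that case $\mathcal F_x$ fails on a set of $\nu$-measure at most $RC_2/(c_0R)^2\le1/2$.
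\end{proof}

\section{Bounds on consecutive convolution powers}\label{s:diff}

Until Section \ref{ss:full} we assume $m\ge C_0$, with $C_0$ large. In particular $\varepsilon\le1$. Put
\[
D_hG(y)=G(y+h)-G(y),\qquad D=E_hD_h=P-1,
\]
\[
\Rm_h^1=D_h-\partial_h,\qquad\Rm_h^2=\Rm_h^1-\tfrac12\partial_h^2,\qquad\mathcal N_iG=nE_h|\Rm_h^iG|^2.
\]
For a tensor $T$, (\ref{e:iso}) gives $nE_h\|T(h,\cdot)\|^2=\|T\|^2$. Consequently
\begin{equation}\label{e:tensor}
nE_h|\partial_h^iG|^2\le\varepsilon^{2i-2}\|\nabla^iG\|^2,\qquad
nE_h|\partial_h^{i+1}G|\le\varepsilon^{i-1}\sqrt d\,\|\nabla^{i+1}G\|\qquad(i\ge1).
\end{equation}

\subsection{A Taylor estimate}

The second bound in (\ref{e:tensor}) has $\sqrt d$ in place of $d$ because the derivative is evaluated at a point that does not depend on $h$. This is not so in Taylor's remainder. The next lemma recovers the gain after one convolution.

\begin{lemma}\label{l:taylor}
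If $Q$ has information at most $J$, then for $i=1,2$, pointwise,
\begin{align}
(\mathcal N_iQG)^{1/2}&\le\varepsilon^i\big(Q\|\nabla^{i+1}G\|^2\big)^{1/2}+\varepsilon\sqrt J\,(Q\mathcal N_iG)^{1/2},\label{e:L2}\\
nE_h|\Rm_h^iQG|&\le\sqrt d\,\Big\{\varepsilon^{i-1}\big(Q\|\nabla^{i+1}G\|^2\big)^{1/2}+\sqrt J\,(Q\mathcal N_iG)^{1/2}\Big\}.\label{e:L1}
\end{align}
\end{lemma}

\begin{proof}
Convolving with a narrow Gaussian and passing to the limit, we may assume that $Q$ has a smooth positive density $\varphi$. Fix $h$, and let $\varphi_*(z)=\min_{0\le\tau\le1}\varphi(z+\tau h)$. Taylor's formula gives
\[
\int\varphi_*(z)|\Rm_h^iG(y+z)|\,dz\le\int_0^1\!\!\int\varphi(z+\tau h)|\partial_h^{i+1}G(y+z+\tau h)|\,dz\,d\tau=Q|\partial_h^{i+1}G|(y).
\]
On the other hand,
\[
\varphi(z)-\varphi_*(z)\le\sqrt{\varphi(z)}\int_0^12|\partial_h\sqrt\varphi|(z+\tau h)\,d\tau,
\]
and the last integral has $L^2(dz)$ norm at most $\sqrt J|h|$. Therefore
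\[
|\Rm_h^iQG|\le Q|\partial_h^{i+1}G|+\sqrt J\,|h|\,\big(Q|\Rm_h^iG|^2\big)^{1/2}.
\]
Take $L^2$ and $L^1$ norms in $h$, using (\ref{e:tensor}), $|h|\le\varepsilon$ and $nE_h|h|^2=d$.
\end{proof}

\subsection{The effect of one more point}

\begin{proposition}\label{p:diff}
Let $k=\lfloor n/36\rfloor$. For $l\ge6k$,
\[
\|DP^lg\|_\infty\le C\frac{\sqrt s}n\|g\|_\infty,\qquad
\|DP^lg\|_\infty\le C\frac{\sqrt s}n\big(1+\sqrt d\,e^{-cm}\big)\|g\|_{Lip}.
\]
\end{proposition}

\begin{proof}
It suffices to treat test functions $g$. The seminorm $[G]=\sup(\mathcal N_1G)^{1/2}$ does not increase under convolution with a probability.

Let $k_1$ be a large constant multiple of $L^2$, so that Proposition \ref{p:smooth}(a) holds for $P^{k_1}$ with $\eta\le1/4$ and $\varepsilon\sqrt J\le1/4$. By (\ref{e:L2}), $[P^{k_1}G]\le\sup\|\nabla^2G\|+\frac12[G]$. Iterating,
\begin{equation}\label{e:contr}
[P^kG]\le2\sup\|\nabla^2G\|+Ce^{-cm}[G].
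\end{equation}
Now let $Q$ be the smooth part of $P^k$, which has information at most $C$. Since $nD=\partial_a+nE_h\Rm_h^1$, (\ref{e:L1}) gives
\begin{equation}\label{e:last}
n\|DQG\|_\infty\le C\sqrt s\,\big(\sup|\nabla G|+\sup\|\nabla^2G\|+[G]\big).
\end{equation}

\emph{Lipschitz functions.} If $\|g\|_{Lip}\le1$, then $G=Qg$ satisfies $|\nabla G|\le1$, $\|\nabla^2G\|\le C$ and $[G]\le2\sqrt d$. By (\ref{e:contr}) and (\ref{e:last}), the second claim holds with $QP^kQ$ in place of $P^l$.

\emph{Bounded functions.} Let $\|g\|_\infty\le1$ and $G=P^kQ^2g$. Then $|\nabla G|+\|\nabla^2G\|\le C$. The centered conditional expectations of $Q^2g(y+S_{k+1})$ given the individual $X_i$ are orthogonal projections onto mutually orthogonal spaces. Hence
\begin{equation}\label{e:hoeff}
E_h|D_hG(y)-DG(y)|^2\le1/k\qquad\text{for every }y.
\end{equation}
For every set $F\subset\Sp$ with $\nu(F)\ge1/2$, it follows that
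\[
|DG(y)|\le2k^{-1/2}+2\int_F\int_0^1|\partial_{h(x)}G(y+\tau h(x))|\,d\tau\,\nu(dx).
\]
Apply this at $y+S_k$, with $F=\{x:\mathcal F_x\text{ occurs}\}$. Proposition \ref{p:smooth}(b) and (\ref{e:tensor}) give
\[
|DP^kG(y)|\le2k^{-1/2}+C\,\E E_h|\partial_hG(y+S_k)|+CL^{-2}\le C(n^{-1/2}+L^{-2}).
\]
As (\ref{e:hoeff}) also holds for $P^kG$, we obtain $[P^kG]\le C(1+\sqrt nL^{-2})\le C\sqrt m$. Now (\ref{e:contr}) yields $[P^{2k}G]\le C$. By (\ref{e:last}), the first claim holds with $QP^{3k}Q^2$ in place of $P^l$.

In both cases $\|Dg\|_\infty\le2$, so replacing each $Q$ by $P^k$ costs at most $Ce^{-cn}$. Further factors $P$ do not increase the supremum norm.
\end{proof}

\section{Sharp de-Poissonization bounds}\label{s:main}

\subsection{Two technical results}

Define
\[
U(y)=\tfrac12(|y|^2-d-|a|^2),\qquad\chi(u)=u^2-\frac{2u}{\sqrt s}-1.
\]
The first result shows that, to leading order, the two models differ only through the scalar statistic $U$.

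\begin{proposition}\label{p:exp}
Uniformly over measurable $g$ with $|g|\le1$,
\[
\E g(S)-\E g(S_n)=\frac\theta2\,\E\big[g(S)\chi(U(S)/\sqrt s)\big]+O\big(\theta(\varepsilon+\sqrt\theta)\big).
\]
Moreover, $d_{TV}(S,S_n)\le C\theta$ and $d_W(S,S_n)\le C\theta(1+\sqrt d\,e^{-cm})$.
\end{proposition}

\begin{proof}
The expansion bounds the total variation of a finite signed measure, so we may assume that $g$ is a test function. Put $\A=nD$ and $T_\tau=e^{\tau\A}$. Then $T_1$ is the law of $S$.

\emph{Step 1: expansion in the sample size.} The $i$-th forward difference of $l\mapsto P^lg(0)$ is $D^iP^lg(0)$. Since the operators commute, Proposition \ref{p:diff} bounds it by $C(\sqrt s/n)^i$ for $i\le3$ and $l\ge n/2$. The event $\{N<n/2\}$ has probability at most $e^{-cn}$, and its contribution below is negligible because $\theta\ge1/(2n)$.

Expand $P^Ng(0)$ around $n$ by Newton's formula. The linear term has mean zero, and the remainder is at most $C(N-n)^2s/n^2$. This gives the bound on $d_{TV}$. Using the Lipschitz estimate for one of the two factors $D$ gives the bound on $d_W$.

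Now expand one order further. We have $\E\binom{N-n}2=n/2$ and $\E|N-n|^3\le Cn^{3/2}$. Also $D^2P^ng(0)=\E D^2P^Ng(0)+O(\sqrt n\,s^{3/2}n^{-3})$. Hence
\begin{equation}\label{e:newton}
\E g(S)-\E g(S_n)=\frac1{2n}\E\A^2g(S)+O(\theta^{3/2}).
\end{equation}

\emph{Step 2: replacing the generator.} Put $\widetilde\nabla=nE_h[hD_h]$ and
\[
\B=a\cdot\widetilde\nabla+\tfrac12\widetilde\nabla\cdot\widetilde\nabla+\tfrac n2E_h[|h|^2D_h].
\]
Mecke's formula \cite[Chapter 4]{LP} states that $\E\sum_{i\le N}\Phi(h(X_i),S)=n\E E_h\Phi(h,S+h)$, with an analogous identity for pairs of distinct points. Applied to the diagonal and off-diagonal terms of $|S|^2$, it gives
\begin{equation}\label{e:mecke}
\E[U(S)G(S)]=\E\,\B G(S)
\end{equation}
for every test function $G$. Since $\A=a\cdot\nabla+\frac12\nabla\cdot\nabla+nE_h\Rm_h^2$,
\begin{equation}\label{e:BA}
\B-\A=a\cdot(\widetilde\nabla-\nabla)+\tfrac12(\widetilde\nabla-\nabla)\cdot(\widetilde\nabla+\nabla)+\tfrac n2E_h[|h|^2D_h]-nE_h\Rm_h^2.
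\end{equation}

Let $T=T_{1/14}$. Conditioning on the number of points and using Proposition \ref{p:smooth}(a), write $T=(1-\eta)Q+\eta Q'$, where $\eta\le\min(1/2,Ce^{-cn})$ and $Q$ has information at most $C$.

Consider a translation-invariant linear operator $\mathcal O$, possibly Hilbert space valued, and a product $M$ of factors $Q$ and $T$. Say that $\mathcal O$ has \emph{size $\lambda$ for $M$} if
\[
\|\mathcal OMG\|^2\le C\lambda^2M(G^2)
\]
pointwise, for all test functions $G$. By Jensen's inequality, this persists when factors are added to $M$. If two operators are composed componentwise, their sizes multiply and so do the corresponding products $M$.

By definition, $\nabla$ has size $1$ for $Q$. Next, let $\phi\in L^2(\nu)$. By Mecke's formula, $\frac n{14}\int\phi\,D_hTG(y)\,d\nu$ is the covariance of the two variables $\sum\phi(X_i)$ and $G(y+\sum h(X_i))$, where the sums run over a Poisson field of intensity $n\nu/14$. The first variable has variance $\frac n{14}\int\phi^2d\nu$. By Cauchy--Schwarz, the $L^2(\nu)$-valued operator $\sqrt nD_h$ has size $1$ for $T$. We deduce the following.
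\begin{itemize}
\item By (\ref{e:tensor}), the operators $\sqrt n\Rm_h^i$ and $\nabla^{i+1}$, $i=1,2$, have size $1$ for $Q^3T$. By (\ref{e:L2}), $\sqrt n\Rm_h^i$ has size $\varepsilon$ for $Q^4T$.
\item By (\ref{e:L1}), $nE_h\Rm_h^2$ then has size $\varepsilon\sqrt d$ for $Q^5T$.
\item By Bessel's inequality, $\widetilde\nabla$ has size $1$ for $T$, and $\widetilde\nabla-\nabla=nE_h[h\Rm_h^1]$ has size $\varepsilon$ for $Q^4T$.
\item Thus $(\widetilde\nabla-\nabla)\otimes(\widetilde\nabla+\nabla)$ has size $\varepsilon$ for $Q^5T^2$, and its trace has size $\varepsilon\sqrt d$.
\item Since $nE_h|h|^4\le\varepsilon^2d$, the operator $nE_h[|h|^2D_h]$ has size $\varepsilon\sqrt d$ for $T$.
\end{itemize}
By (\ref{e:BA}), $\B-\A$ has size $\varepsilon\sqrt s$ for $Q^5T^2$. As $Q\le2T$, we obtain
\begin{equation}\label{e:gen}
|(\B-\A)T_\tau G(0)|\le C\varepsilon\sqrt s\,\big(T_\tau(G^2)(0)\big)^{1/2}+Ce^{-cn},\qquad\tau\in\{1/2,1\},
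\end{equation}
whenever $|G(y)|\le n+|y|^2$. The last term accounts for $T^5-(1-\eta)^5Q^5$, a positive measure of mass at most $5\eta$ dominated by $T^5$. Its contribution is bounded by Cauchy--Schwarz, because $|(\B-\A)G(y)|\le Cn^2(n+|y|^2)$ and the fourth moment of $T_\tau$ is at most polynomial in $n$.

\emph{Step 3: two applications.} The isometry for Poisson integrals of orders one and two gives
\[
\E U(S)^2=nE_h\big(a\cdot h+|h|^2/2\big)^2+d/2\le Cs.
\]
By Proposition \ref{p:diff}, $\|\A T_{1/2}g\|_\infty\le C\sqrt s$. Apply (\ref{e:gen}) with $\tau=1/2$ to $\A T_{1/2}g/(C\sqrt s)$, and with $\tau=1$ to $Ug$. Together with (\ref{e:mecke}), this gives
\[
\E\A^2g(S)=\E[U(S)\A g(S)]+O(\varepsilon s),\qquad
\E\A(Ug)(S)=\E[U(S)^2g(S)]+O(\varepsilon s).
\]
We also have the exact identity
\[
\A(Ug)(y)-U(y)\A g(y)=nE_h\big[\big((y+h)\cdot h-|h|^2/2\big)g(y+h)\big].
\]
By Mecke's formula, its expectation at $y=S$ is $\E[g(S)(|S|^2-\frac12\sum_{i\le N}|h(X_i)|^2)]$. The last sum has mean $d$ and variance at most $\varepsilon^2d$. Since $|S|^2-d/2=2U(S)+s$, we arrive at
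\[
\E\A^2g(S)=\E\big[g(S)\big(U(S)^2-2U(S)-s\big)\big]+O(\varepsilon s).
\]
Substitution in (\ref{e:newton}) completes the proof.
\end{proof}

Let $Z$ be a standard Gaussian vector in $\R^d$, and let $\Upsilon=U(a+Z)/\sqrt s$. This is a standardized chi-square variable with $d$ degrees of freedom and non-centrality parameter $n\beta^2$.

\begin{lemma}\label{l:chi}
If $\phi\in C^3(\R)$ is compactly supported, then
\[
|\E\phi(U(S)/\sqrt s)-\E\phi(\Upsilon)|\le C\varepsilon(\|\phi''\|_\infty+\|\phi'''\|_\infty).
\]
\end{lemma}

\begin{proof}
Assume that the two norms are at most $1$, and put $G=\phi(U/\sqrt s)$. Let $Z_\tau$ be the sum of $(1-\tau)a+\sqrt{1-\tau}\,Z$ and an independent vector with law $T_\tau$. Then $\frac d{d\tau}\E G(Z_\tau)=n\E E_h\Rm_h^2G(Z_\tau)$. By Taylor's formula,
\[
|\Rm_h^2G(y)|\le s^{-3/2}(|y\cdot h|+|h|^2)^3+s^{-1}|h|^2(|y\cdot h|+|h|^2).
\]
For fixed $h$, the variable $Z_\tau\cdot h$ has mean $a\cdot h$, variance $|h|^2$ and fourth cumulant at most $\varepsilon^2|h|^4$. Its $L^4$ norm is therefore at most $C\lambda_h$, where $\lambda_h=|a\cdot h|+|h|$. Since $\lambda_h\le C\varepsilon\sqrt s$, $|h|^2\le\varepsilon\lambda_h$ and $nE_h\lambda_h^2\le4s$, the derivative is $O(\varepsilon)$.
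\end{proof}

\subsection{Arbitrary families of needlets}

We write $\chi_-=\max(-\chi,0)$.

\begin{theorem}\label{t:tv}
There are constants $c,C,C_0$, depending only on $B,\zeta_1,\zeta_2$, such that for every non-empty family of non-zero needlets at scale $j$ and every $n\ge C_0B^{2j}$,
\[
c\,\theta\le d_{TV}(Y,Y')\le C\theta,
\]
and
\begin{equation}\label{e:const}
\Big|d_{TV}(Y,Y')-\frac\theta2\,\E\chi_-(\Upsilon)\Big|\le C\theta\big(m^{-1/6}+\theta^{1/2}\big).
\end{equation}
In particular, $d_{TV}(Y,Y')\sim\theta/\sqrt{2\pi e}$ if $m\to\infty$, $\theta\to0$ and $n\theta\to\infty$.
\end{theorem}

\begin{proof}
The upper bound is contained in Proposition \ref{p:exp}. Optimizing the expansion there over $0\le g\le1$ gives
\[
d_{TV}(Y,Y')=\frac\theta2\E\chi_-(U(S)/\sqrt s)+O\big(\theta(\varepsilon+\sqrt\theta)\big).
\]
Since $s\ge1/2$, the function $\chi_-$ is supported in $[-4,4]$ and is uniformly Lipschitz. Mollifying it at scale $\varepsilon^{1/3}$ and using Lemma \ref{l:chi} proves (\ref{e:const}).

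For $r\ge2$, the $r$-th cumulant of $U(a+Z)$ is $\frac12(r-1)!\,(d+r|a|^2)$. Hence $\Upsilon$ converges in law to a standard normal variable $Z_1$ as $s\to\infty$. The last assertion follows from $\frac12\E(1-Z_1^2)_+=1/\sqrt{2\pi e}$.

We turn to the lower bound. The same cumulants give
\[
\E\chi(\Upsilon)=0,\qquad\E\chi(\Upsilon)^2=2+\frac{d+4|a|^2}{s^2}\ge2.
\]
The variable $\chi(\Upsilon)$ is a polynomial of degree four in $Z$. By Gaussian hypercontractivity, its $L^1$ and $L^2$ norms are comparable, with an absolute constant. So $\E\chi_-(\Upsilon)=\frac12\E|\chi(\Upsilon)|\ge c$, and then $\E\chi_-(\Upsilon)^5\ge c$ by Jensen's inequality.

Take $g=\chi_-(U/\sqrt s)^4$. By Proposition \ref{p:exp} and Lemma \ref{l:chi}, there is a constant $\theta_0>0$ such that, for $\theta\le\theta_0$ and $C_0$ large,
\begin{equation}\label{e:lower}
|\E g(S)-\E g(S_n)|\ge c\,\theta.
\end{equation}

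If $\theta>\theta_0$ and $C_0$ is large, then $\beta^2\ge\theta_0/2$ by (\ref{e:iso}). In this case take $g(y)=\cos((y-a)\cdot a/|a|)$. Third-order expansions of the characteristic functions give
\[
\E g(S)=e^{-1/2}+O(\varepsilon),\qquad\E g(S_n)=e^{-(1-\beta^2)/2}+O(\varepsilon).
\]
Since $\theta\le3/2$, (\ref{e:lower}) holds again. Both test functions are uniformly bounded, which proves the lower bound.
\end{proof}

\begin{theorem}\label{t:w}
In the setting of Theorem \ref{t:tv}, the following hold, with constants that may also depend on the needlet system.
\begin{enumerate}
\item[\rm(i)] If $n\ge C_0B^{2j}\log(3d)$, then $d_2(Y,Y')\le d_W(Y,Y')\le C\theta$.
\item[\rm(ii)] If $n\ge C_0B^{2j}$ and the non-zero eigenvalues of $\mathrm{Cov}(Y)$ are at least $\lambda\in(0,1]$, then $d_2(Y,Y')\ge c\lambda\theta$. One can take $\lambda=1/2$ when the centers $\xi_{jk}$, $k\in\mathcal K$, are at mutual distances at least $C_0B^{-j}$.
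\end{enumerate}
\end{theorem}

\begin{proof}
The frame property and the bound $\sigma_{jk}\ge c$ show that the matrix $\Psi$ in (\ref{e:Psi}) has operator norm at most $C$. Part (i) thus follows from Proposition \ref{p:exp}.

Both functions $g$ in (\ref{e:lower}) have gradient and Hessian bounded by $C$ in operator norm. For the first one, note that $\nabla U(y)=y$ and that $|y|^2\le8\sqrt s+2s\le Cs$ on its support. Composing with $y\mapsto a+\Psi^+y$, where the left inverse $\Psi^+$ has norm at most $\lambda^{-1/2}$, proves the bound in (ii).

Finally, $\mathrm{Cov}(Y)$ has unit diagonal. By \cite[Lemma 5.1]{DMP}, its off-diagonal entries are at most $C\rho(\xi_{jk},\xi_{jk'})^{-3}$ in absolute value. Under the separation condition with $C_0$ large, their absolute values sum to at most $1/2$ in each row. All eigenvalues are then at least $1/2$.
\end{proof}

\subsection{A complete scale}\label{ss:full}

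We now drop the assumption $m\ge C_0$.

\begin{lemma}\label{l:sing}
If $d>2n$, then $d_{TV}(Y,Y')=1-\PP(N=n)$.
\end{lemma}

\begin{proof}
Let $r_l\le2l$ be the maximal rank of the real-analytic map $(x_1,\dots,x_l)\mapsto\sum h(x_i)$ on $(\Sp)^l$. This rank is attained outside a null set. By the constant rank theorem, the law of $S_l$ is carried by countably many submanifolds of dimension $r_l$, and it gives no mass to submanifolds of smaller dimension.

Since $V$ contains no non-zero constant, the ranges of the differentials of $h$ together span $\R^d$. Hence $r_{l+1}>r_l$ whenever $r_l<d$, and in particular for all $l\le n$. The sequence $r_l$ is non-decreasing. So the law of $S_n$ is singular with respect to that of $S_l$ for every $l\neq n$.
\end{proof}

\begin{corollary}\label{c:full}
Let $\mathcal K$ consist of all the indices at scale $j$, and let $f_j$ be the orthogonal projection of $f$ onto $V$ in $L^2(dx)$. For all $j\ge j_0$ and all $n\ge1$,
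\[
d_{TV}(Y,Y')\approx\min\Big\{1,\ \frac{B^{2j}}n+\|f_j\|_{L^2}^2\Big\}.
\]
Here $j_0$ and the implied constants depend only on $\zeta_1,\zeta_2$ and the needlet system.
\end{corollary}

\begin{proof}
By exactness of the cubature, $V$ is spanned by the harmonics with $b(\ell/B^j)\neq0$. As $b(1)\neq0$, we have $d\approx B^{2j}$ for $j\ge j_0$. Also $\beta\approx\|f_j\|_{L^2}$. The claim follows from Theorem \ref{t:tv} when $n\ge C_0B^{2j}$, and from Lemma \ref{l:sing} when $n<d/2$.

In the remaining range, $r=\lceil C_0B^{2j}/n\rceil$ is bounded by a constant. By Theorem \ref{t:tv}, the distance at sample size $rn$ is at least $c$. The laws of the unnormalized sums at size $rn$ are the $r$-th convolution powers of those at size $n$. The distance at size $n$ is therefore at least $c/r$.
\end{proof}

\begin{remark}\rm
The term $\beta^2$ is the exact price of non-zero means. For a fixed family with some $b_{jk}\neq0$, Theorem \ref{t:w}(ii) shows that $d_2(Y,Y')$ stays bounded away from zero as $n\to\infty$. An extension of the kind envisaged in \cite[Remark 1.2(ii)]{DMP} must therefore contain a term that does not decay with $n$ alone.
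\end{remark}

\begin{remark}\rm
Two questions are left open. We do not know whether the logarithm in Theorem \ref{t:w}(i) is needed. Nor have we determined the total variation distance for general incomplete families when $n<C_0B^{2j}$ and $d\le2n$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BBN} K. Ball, F. Barthe and A. Naor (2003). Entropy jumps in the presence of a spectral gap. \emph{Duke Math. J.} 119.

\bibitem{BC} V. Bally and L. Caramellino (2016). Asymptotic development for the CLT in total variation distance. \emph{Bernoulli} 22.

\bibitem{Bonis} T. Bonis (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. \emph{Probab. Theory Related Fields} 178.

\bibitem{BDMP} S. Bourguin, C. Durastanti, D. Marinucci and G. Peccati (2014). Gaussian approximations of nonlinear statistics on the sphere. arXiv:1407.6584.

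\bibitem{BDMT} S. Bourguin, C. Durastanti, D. Marinucci and A. P. Todino (2024). Spherical Poisson waves. \emph{Electron. J. Probab.} 29, no. 8.

\bibitem{CD} M. Castaldo and C. Durastanti (2025). Spherical Poisson needlets with shrinking bandwidth. arXiv:2507.05072.

\bibitem{CJ} V. \v{C}ekanavi\v{c}ius and S. Jokubauskien\.e (2026). Multidimensional compound Poisson approximations for symmetric distributions. arXiv:2601.16554.

\bibitem{DMP} C. Durastanti, D. Marinucci and G. Peccati (2014). Normal approximations for wavelet coefficients on spherical Poisson fields. \emph{J. Math. Anal. Appl.} 409, 212--227. arXiv:1207.7207.

\bibitem{FHJU} F. Filbir, R. Hielscher, T. Jahn and T. Ullrich (2023). Marcinkiewicz--Zygmund inequalities for scattered and random data on the $q$-sphere. arXiv:2303.00045.

\bibitem{GZ} F. G\"otze and A. Yu. Zaitsev (2018). Estimates for the closeness of convolutions of probability distributions on convex polyhedra. arXiv:1812.07473.

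\bibitem{Kov} O. Kovrijkine (2001). Some results related to the Logvinenko--Sereda theorem. \emph{Proc. Amer. Math. Soc.} 129.

\bibitem{LP} G. Last and M. Penrose (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.

\bibitem{NPW1} F. J. Narcowich, P. Petrushev and J. D. Ward (2006). Localized tight frames on spheres. \emph{SIAM J. Math. Anal.} 38.

\bibitem{NPW2} F. J. Narcowich, P. Petrushev and J. D. Ward (2006). Decomposition of Besov and Triebel--Lizorkin spaces on the sphere. \emph{J. Funct. Anal.} 238.

\bibitem{Prok} Yu. V. Prokhorov (1953). Asymptotic behavior of the binomial distribution. \emph{Uspekhi Mat. Nauk} 8.

\bibitem{Roos} B. Roos (2015). Refined total variation bounds in the multivariate and compound Poisson approximation. arXiv:1509.04167.

\bibitem{Yomdin} Y. Yomdin (2011). Remez-type inequality for discrete sets. \emph{Israel J. Math.} 186.

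\end{thebibliography}

\end{document}
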